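# CROSS-FITTED SPECTRAL TRANSFER: MINIMAX RATES FOR DEPENDENT SOURCE AND TARGET GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral transfer estimates the leading eigenspace of a target graph with the help of $J$ source graphs on the same $N$ nodes. Its guarantees, including the error-bound-oracle theorem of SpecBridge, treat the graphs as independent, although snapshots and views of one system share edges. We prove an oracle inequality under arbitrary unknown dependence among all the graphs, the target included, provided that distinct node pairs are independent. It allows a growing number of sources and needs no separation between useful and harmful ones. Suppose that expected degrees are at most $d$, edge probabilities are at most $p$, and eigengaps are of order $d$. Suppose also that an unknown set of $m\le J/2$ sources lies within distance $h$ of the target, with pairwise correlations at most $\varphi$. For $d$ above a polylogarithmic threshold, the minimax squared error is of order

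$$\frac{1/m+\varphi+p}{d}+\min\Big\{h^2,\frac1d\Big\}.$$

An estimator that knows the informative set does not pay the term $p/d$. Without that knowledge, the worst-case gain from transfer stops at about $1/p$ sources. A tuning-free convex program attains the rate when $pd\ge\log(N(J+1))$.

## 1 INTRODUCTION

Graphs on a common node set are rarely sampled independently. An edge seen in one period tends to persist into the next, and two views of the same records repeat the same accidents. A source may therefore resemble the target because it shares the target's structure or because it shares the target's noise.

SpecBridge (Anonymous, 2027), following Guo et al. (2026), weights sources by their empirical spectral distance to the target. For graphs of density $\rho$, its Theorem 1 bounds the subspace error by

$$\sqrt{\frac{\log N}{mN\rho}}+\frac1m\sum_{r\in\mathcal I}h_r, \tag{1}$$

where $\mathcal I$ is a set of $m$ informative sources and $h_r$ is the population distance from source $r$ to the target. The theorem assumes independent graphs, fixed $J$, a gap between informative and other sources, and a concentration inequality for the aggregate. Its Theorem 2 combines the aggregate with the target through a parameter that depends on unknown quantities. Its Remark 1 acknowledges that the graphs used in practice may be dependent. This leaves two questions.

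**Can a target validate sources that share its noise?** An exact copy of the target has empirical distance zero and carries no new information. Testing sources against the target, or against each other, rewards such copies.

**How much does dependence cost?** Correlation among informative sources increases the variance of their average. It is less clear whether anything is lost when the informative sources are independent and only the remaining ones are correlated with the target.

We answer both questions by holding out node pairs from all graphs at once. This introduces a squared error of order $p/d$, and we show that no method can avoid it. Our contributions are: (1) **An oracle inequality under dependence.** We compete with the best convex weighting of the target and the sources, without knowing their distances or correlations. (2) **An efficient weighting rule.** A quadratic program chooses all weights, including that of the target, with a different remainder. (3) **A matching lower bound.** Shared noise and shared population structure can generate exactly the same data, and this determines the minimax rate.

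## 2 RELATED WORK

**Spectral and multi-source transfer.** Guo et al. (2026) introduced the error-bound-oracle property for independent stochastic block models under local privacy. Ma et al. (2026) prove minimax optimality of principal-angle penalization for low-rank matrices with i.i.d. sub-Gaussian noise, and extend the method to several sources. Blanchard et al. (2024) and Chakraborty & Maity (2026) study adaptation to unknown source biases with independent samples. For equal sample sizes, the latter show that the oracle rate is attainable when $J$ is at most of the order of the square root of the dimension. Chen et al. (2026) recover the informative sources under a separation condition. Our lower bound shows that dependence changes this picture: for dense graphs, no estimator improves the worst-case order of the target-only error, however slowly $J$ grows.

**Dependent graphs and estimator selection.** Pantazis et al. (2022) analyze the effect of correlation on joint spectral embeddings. We are not aware of an earlier minimax rate for spectral transfer with unknown dependence and unknown informative sources. Several of our tools are established:

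- holding out node pairs (Li et al., 2020) and checking a list with trusted data (Charikar et al., 2017);
- Catoni's (2012) influence function, used in min–max form by Audibert & Catoni (2011);
- Maurey's sampling argument (Pisier, 1981);
- averaging projectors (Fan et al., 2019) and the linear penalty of $Q$-aggregation (Dai et al., 2012).

## 3 METHODOLOGY

**Notation and Problem Statement.** Let $\mathcal J=\mathcal S\cup\{f\}$ index the $J\ge1$ sources and the target. We call each graph a *layer* and each node pair $e=\{u,v\}$ a *dyad*. Layer $j$ has adjacency matrix $A_j$ and mean $P_j$. Let $\mathrm{Top}(B)$ be the projector onto the eigenvectors of the $K$ largest eigenvalues of a symmetric matrix $B$. All ties are broken by a fixed rule. Put

$$\Pi_j=\mathrm{Top}(P_j),\qquad h_j=\|\Pi_j-\Pi_f\|_2,\qquad \xi=\log(N(J+1)).$$

The goal is to estimate $\Pi_f$. We use the loss $\ell(Q)=\|Q-\Pi_f\|_F^2$. For a rank-$K$ projector $Q$, it lies between $\|Q-\Pi_f\|_2^2$ and $2K\|Q-\Pi_f\|_2^2$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\circ$ for the entrywise product.

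### 3.1 Dependence and the Oracle Benchmark

Call layer $j$ *regular* if

$$\max_{u,v}[P_j]_{uv}\le p,\qquad \max_u\sum_v[P_j]_{uv}\le d,\qquad \lambda_K(P_j)-\lambda_{K+1}(P_j)\ge\gamma d, \tag{2}$$

where $\gamma\in(0,1]$ is fixed. Only the target is required to be regular, and no $P_j$ is assumed to have low rank.

Let $\Gamma_{jk}$ be the smallest nonnegative number such that

$$\operatorname{Cov}([A_j]_e,[A_k]_e)\le\Gamma_{jk}\,\frac{[P_j]_e+[P_k]_e}{2}\quad\text{for every dyad }e.$$

Then $\Gamma_{jk}\le1$. Moreover, $\Gamma_{jk}\le\varphi$ if the two layers have correlation at most $\varphi\ge0$ on every dyad.

For a probability vector $w$ on $\mathcal J$, write $A_w=\sum_jw_jA_j$, and likewise for other matrices indexed by layers. Let $\Delta_{\rm reg}$ be the set of probability vectors supported on regular layers. Define

$$V(w)=w^\top\Gamma w,\qquad \mathfrak R=\min_{w\in\Delta_{\rm reg}}\Big\{\frac{V(w)}d+\Big(\sum_jw_jh_j\Big)^2\Big\}. \tag{3}$$

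Placing all weight on the target gives $\mathfrak R\le1/d$.

### 3.2 Dyad Splitting

Place each dyad in the *fitting fold* independently with probability $1/2$. Let $M$ be the symmetric indicator matrix of this fold and $\bar M$ that of the remaining dyads. Put $q=\lceil\log_2N\rceil$ and $\delta=1/q$. A *fresh fold* contains each dyad not used so far, independently with probability $\delta$. Folds are common to all layers and are drawn independently of the data.

### 3.3 Spectral Transfer

**Committee selection.** A *committee* of size $s$ is a tuple $S\in\mathcal J^s$. Its empirical distribution defines $A_S$, $P_S$ and $V(S)$. Let $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$. On a fold $F$, the committee compares two projectors through

$$Z_S(Q',Q)=\frac1{\kappa_s}\sum_{e\in F}\psi\Big(\frac{\delta sd}{p}[A_S]_e[Q'-Q]_e\Big),\qquad \kappa_s=\frac{\delta^2sd^2}{p}.$$

From a finite list $\mathcal L$ it selects

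$$\operatorname{Sel}(S,\mathcal L)=\arg\min_{Q\in\mathcal L}\max_{Q'\in\mathcal L}\big\{Z_S(Q',Q)-3\delta\|Q'-Q\|_F^2\big\}. \tag{4}$$

Large committees produce accurate estimates, but there are too many of them for the target to compare. We therefore shorten the list gradually. Set

$$\omega=\frac{p\,\xi q^3}{d^2},\qquad k_0=\lfloor\log_2(1/p)\rfloor,\qquad k_1=\min\{k_0,\lceil\log_2q\rceil\}.$$

If $\omega>1/d$, return $\widehat\Pi=\mathrm{Top}(A_f)$. Otherwise:

1. For $0\le k\le k_0$, form $\mathcal F_k=\{\mathrm{Top}(A_S\circ M):S\in\mathcal J^{2^k}\}$. Set $\mathcal L_{k_0}=\mathcal F_{k_0}$.
2. For $k=k_0-1,\dots,0$, draw a fresh fold and set $\mathcal L_k=\mathcal F_k\cup\{\operatorname{Sel}(S,\mathcal L_{k+1}):S\in\mathcal J^{2^k}\}$.
3. On one more fresh fold, return $\widehat\Pi=\operatorname{Sel}\big((f),\bigcup_{k\le k_1}\mathcal L_k\big)$.

Besides the data, this estimator uses only $K$, $p$ and $d$.

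**Adaptive weighting.** Our second estimator uses only $K$. Let $X_j=\mathrm{Top}(A_j\circ M)$, $Y=\mathrm{Top}(A_f\circ\bar M)$ and $t=\xi/\max\{1,\|A_f\|_2\}$. Over all probability vectors on $\mathcal J$, solve the convex quadratic program

$$\widehat w=\arg\min_w\Big\{\|X_w-Y\|_F^2+t\sum_jw_j\|X_j-X_f\|_F^2\Big\}, \tag{5}$$

and return $\widetilde\Pi=\mathrm{Top}(X_{\widehat w})$. The weight $\widehat w_f$ plays the role of the regularization parameter of SpecBridge.

**Theoretical guarantees.** Appendix A contains the assumptions and proofs. Assumption 1 is independence across dyads. Assumption 2 is regularity of the target, together with $\xi\le d\le pN$. Constants $C,c>0$ depend only on $K$ and $\gamma$, and $N$ exceeds a threshold depending only on these two numbers.

**Proposition 1 (Known weights).** *Under Assumptions 1–2, fix $w\in\Delta_{\rm reg}$. With probability at least $0.9$,*

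$$\ell(\mathrm{Top}(A_w))\le C\Big\{\frac{V(w)}d+\sum_jw_jh_j^2\Big\}. \tag{6}$$

*With probability at least $1-C/N$,*

$$\ell(\mathrm{Top}(A_w\circ M))\le C\Big\{\frac{V(w)+p}d+\sum_jw_jh_j^2\Big\}. \tag{7}$$

*Furthermore, some $w\in\Delta_{\rm reg}$ satisfies*

$$\frac{V(w)}d+\max_{j:\,w_j>0}h_j^2\le4\mathfrak R. \tag{8}$$

Thus an oracle that knows the distances and correlations attains $\mathfrak R$. Our main result bounds the cost of not knowing them.

**Theorem 1 (Oracle property under dependence).** *Under Assumptions 1–2, with probability at least $1-C/N$,*

$$\ell(\widehat\Pi)\le C\min\Big\{\frac1d,\ \mathfrak R+\frac pd\Big(1+\frac{\xi\log^3N}{d}\Big)\Big\}.$$

**Theorem 2 (Tuning-free transfer in polynomial time).** *Under Assumptions 1–2, with probability at least $1-C/N$,*

$$\ell(\widetilde\Pi)\le C\Big\{\mathfrak R+\frac pd+\frac{\xi}{d^2}\Big\}.$$

Both bounds are at most of the target-only order $1/d$.

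To state optimality, fix $h,\varphi\in[0,1]$. Let $\mathcal P(m,h,\varphi)$ consist of the laws that satisfy Assumptions 1–2 and have a set $\mathcal I$ of $m$ regular sources such that $h_r\le h$ on $\mathcal I$ and $\Gamma_{jk}\le\varphi$ for distinct $j,k\in\mathcal I\cup\{f\}$. Put

$$r^\star=\frac{1/m+\varphi+p}{d}+\min\Big\{h^2,\frac1d\Big\}.$$

**Theorem 3 (Lower bound).** *Let $\xi\le d\le pN$, $\gamma\le1/(16K)$ and $1\le m\le J/2$. Every estimator $Q$, possibly randomized, satisfies*

$$\sup_{\mathsf P\in\mathcal P(m,h,\varphi)}\mathsf P\big(\|Q-\Pi_f\|_2^2\ge c\,r^\star\big)\ge\frac14.$$

**Corollary 1 (Minimax rate).** *In the setting of Theorem 3, $r^\star$ is the minimax squared error, up to constants, in each of the following cases:*

- *$d\ge\xi\log^3N$, where $\widehat\Pi$ attains it;*
- *$pd\ge\xi$, where $\widetilde\Pi$ attains it.*

*Neither estimator uses $m$, $h$ or $\varphi$. In all remaining cases, $\widehat\Pi$ is within a factor $C\log^3N$ of $r^\star$.*

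**Remark 1 (Scope of the guarantees).** The results concern new estimators, rather than the weights used in SpecBridge, and the spectral rule that keeps the $K$ largest algebraic eigenvalues. Thresholded similarity graphs can also have dependence between different dyads, which we do not cover. Some restriction of this kind is necessary: if dyads at a common node may be arbitrarily dependent, no estimator is uniformly consistent (Appendix A.5).

## 4 EXAMPLES

**The SpecBridge setting.** The graph model and eigengap condition of SpecBridge imply our assumptions with $p=1$ and $d\asymp N\rho$. Theorem 2 then gives subspace error $O((N\rho)^{-1/2})$. For fixed $J$, this removes the logarithm from Eq. (1) without layer independence, the separation condition, Procrustes stability or the concentration assumption. It is also the target-only order. A gain in order requires a growing number of sources.

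**Persistent edges.** Let the sources be snapshots whose edge correlations are at most $a^{|j-k|}$, with $0\le a<1$. Uniform weights on $m$ regular snapshots give $V(w)\le(1+a)/((1-a)m)$. Both estimators compete with the best such set without knowing $a$.

**Sparse graphs.** Suppose $p\asymp\rho$ and $d\asymp N\rho$, as in balanced block models. Table 1 lists the rates, with $r_0=(1/m+\varphi)/(N\rho)+\min\{h^2,1/(N\rho)\}$.

| Result | Layers | Squared error, up to constants |
|---|---|---|
| SpecBridge, Theorem 2 | independent, $J$ fixed | $\log N/(mN\rho)+\min\{h^2,1/(N\rho)\}$ |
| Proposition 1, known weights | dependent | $r_0$ |
| Theorem 1 | dependent | $r_0+1/N+\xi\log^3N/(N^2\rho)$ |
| Theorem 2 | dependent | $r_0+1/N+\xi/(N\rho)^2$ |
| Theorem 3, lower bound | dependent, $J\ge2m$ | $r_0+1/N$ |

Table 1: Rates for graphs with edge probabilities of order $\rho$.

Once $d\ge\xi\log^3N$, adaptation costs only a constant factor for every $m\le1/\rho$. At polylogarithmic degrees, this allows $m$ to be $N$ divided by a polylogarithmic factor. Beyond $m\asymp1/\rho$, further sources do not improve the minimax order.

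## 5 CONCLUSION & LIMITATIONS

Spectral transfer remains possible under unknown dependence between layers, and the price of adaptation is $p/d$. This term acts like a correlation of size $p$ that must be paid even when the informative sources are independent. **Limitations and Future Works.** Committee selection takes time exponential in $1/p$, and we do not know whether its rate is attainable in polynomial time when $pd<\xi$. A logarithmic gap remains when both conditions of Corollary 1 fail. The lower bound $p/d$ is not claimed when most sources are informative or when all layers are known to be independent, and our estimators do not exploit either fact. We report no experiments and make no claim about forecasting accuracy.

## A THEORETICAL RESULTS

### A.1 Assumptions

**Assumption 1 (Independent dyads).** Each $A_j$ is binary and symmetric, with zero diagonal. The vectors $([A_j]_e)_{j\in\mathcal J}$ are independent across dyads $e$. Their laws on $\{0,1\}^{\mathcal J}$ are unknown and may vary with $e$.

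**Assumption 2 (Eigengap and sparsity).** The target satisfies Eq. (2), with $0<p\le1$ and $\xi\le d\le pN$.

### A.2 Auxiliary results

Since $d\ge\log N$, we may take $d$ large and $\delta$ small. Besides the scalar Hoeffding and Bernstein inequalities, we use three published bounds.

**(F1)** (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let a symmetric $N\times N$ matrix have independent centered upper-triangular entries bounded by $b$, with row sums of variances at most $\sigma^2$. With probability at least $1-e^{-y}$, its spectral norm is at most $C(\sigma+b\sqrt{\log N+y})$.

**(F2)** (Talagrand's inequality; Klein & Rio, 2005, Theorem 1.1.) Let $z_e$ be independent centered Euclidean vectors with $\|z_e\|\le b$. Put $\sigma^2=\sum_e\mathbb E\|z_e\|^2$ and $v=\sup_{\|a\|=1}\sum_e\mathbb E\langle z_e,a\rangle^2$. With probability at least $1-e^{-y}$, $\|\sum_ez_e\|\le C(\sigma+\sqrt{vy}+by)$.

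**(F3)** (Tropp, 2012, Theorem 1.3, integrated.) The average of $s$ independent centered symmetric $N\times N$ matrices of spectral norm at most $b$ has expected spectral norm at most $Cb\sqrt{(\log N)/s}$.

#### A.2.1 Deterministic bounds

These bounds are standard. Part (a) rests on the curvature lemma of Vu & Lei (2013).

**Lemma 1.** *Let $j$ be regular, $Q$ a rank-$K$ projector and $B$ symmetric.*

*(a) $\frac\gamma4\ell(Q)-Ch_j^2\le\langle P_j,\Pi_f-Q\rangle/d\le2\ell(Q)+Ch_j^2$.*

*(b) $|\langle B,Q-\Pi_f\rangle|\le\|B\|_2\,\ell(Q)+2\|(I-\Pi_f)B\Pi_f\|_F\sqrt{\ell(Q)}$.*

*(c) $\|(I-Q)P_jQ\|_2\le2d\,\|Q-\Pi_j\|_2$.*

*(d) $\lambda_K(P_j)\ge\gamma d/2$ and $\max_u[\Pi_j]_{uu}\le Cp/d$.*

*(e) There is a linear map $L_j$ with $\|L_j(B)\|_F\le\sqrt2\,\|B\Pi_j\|_F/(\gamma d)$ such that, whenever $\|B\|_2\le\gamma d/4$,*

$$\|\mathrm{Top}(P_j+B)-\Pi_j-L_j(B)\|_F\le C\|B\|_2^2/d^2.$$

*Proof.* Let $(\lambda_i,x_i)$ be the eigenpairs of $P_j$ in decreasing order. The row-sum bound gives $|\lambda_i|\le d$.

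(a) Put $a_i=x_i^\top Qx_i\in[0,1]$. Then

$$\langle P_j,\Pi_j-Q\rangle=\sum_{i\le K}\lambda_i(1-a_i)-\sum_{i>K}\lambda_ia_i,\qquad \sum_{i\le K}(1-a_i)=\sum_{i>K}a_i=\tfrac12\|Q-\Pi_j\|_F^2.$$

So the inner product lies between $\frac{\gamma d}2\|Q-\Pi_j\|_F^2$ and $d\|Q-\Pi_j\|_F^2$. Apply this to $Q$ and to $\Pi_f$ and subtract. The triangle inequality and $\|\Pi_j-\Pi_f\|_F^2\le2Kh_j^2$ give the claim.

(b) Relative to $\Pi_f$, the two diagonal blocks of $Q-\Pi_f$ are negative and positive semidefinite, with traces $-\ell(Q)/2$ and $\ell(Q)/2$. They contribute at most $\|B\|_2\ell(Q)$. Apply Cauchy–Schwarz to the two off-diagonal blocks.

(c) Use the identity $(I-Q)P_jQ=(I-Q)P_j(Q-\Pi_j)+(\Pi_j-Q)\Pi_jP_j$.

(d) Interlacing with a principal submatrix of order $K+1$ gives $\lambda_{K+1}\ge-Kp$. Hence $\lambda_K\ge\gamma d-K\ge\gamma d/2$. Also $\lambda_K^2[\Pi_j]_{uu}\le[P_j^2]_{uu}\le pd$.

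(e) Take the rectangle with vertical sides at $\lambda_K-\gamma d/2$ and $\lambda_1+\gamma d/2$ and horizontal sides at heights $\pm\gamma d/2$. Its length is at most $Cd$, and the resolvent of $P_j$ has norm at most $2/(\gamma d)$ on it. By Weyl's inequality, it encloses exactly the $K$ largest eigenvalues of $P_j+B$. Expand the resolvent of $P_j+B$ in a Neumann series and integrate. The linear term is

$$L_j(B)=\sum_{i\le K<k}\frac{x_k^\top Bx_i}{\lambda_i-\lambda_k}\,(x_kx_i^\top+x_ix_k^\top),$$

which obeys the stated bound. The remainder has spectral norm at most $C\|B\|_2^2/d^2$ and rank at most $4K$. □

#### A.2.2 Concentration on the fitting fold

Put $E_j=2A_j\circ M-P_j$ and $\widetilde P_j=2P_j\circ\bar M$.

**Lemma 2.** *(a) With probability at least $1-3/N$, we have $\|A_f-P_f\|_2\le C\sqrt d$, $\|E_j\|_2\le C\sqrt d$ for all regular $j$, and*

$$\|\widetilde P_j-P_j\|_2\le C\sqrt{pd}\quad\text{for all regular }j. \tag{9}$$

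*(b) Fix $w\in\Delta_{\rm reg}$. Let $T_j$ be fixed linear maps from symmetric matrices to a Euclidean space, with $\|T_j(B)\|\le\|B\Pi_j'\|_F$ for some $\Pi_j'\in\{\Pi_j,\Pi_f\}$. With probability at least $1-1/N$,*

$$\Big\|\sum_jw_jT_j(E_j)\Big\|^2\le Cd\,(V(w)+p).$$

*Proof.* (a) Apply (F1) with $y=\xi\le d$ and take a union bound. For $E_j$ and $A_f-P_f$, use $b=2$ and $\sigma^2=2d$. For $\widetilde P_j-P_j$, use $b=p$ and $\sigma^2=pd$.

(b) For $e=\{u,v\}$, let $B_e$ have ones at $(u,v)$ and $(v,u)$ and zeros elsewhere. The matrices $B_e/\sqrt2$ are orthonormal and each $T_j$ is a contraction. With Lemma 1(d), this gives

$$\|T_j(B_e)\|^2\le[\Pi'_j]_{uu}+[\Pi'_j]_{vv}\le\frac{Cp}d,\qquad \sum_e\langle T_j(B_e),a\rangle^2\le2\|a\|^2. \tag{10}$$

The vectors $z_e=\sum_jw_j[E_j]_eT_j(B_e)$ are independent and centered, with norm at most $C\sqrt{p/d}$. We have $\mathbb E([E_j]_e[E_k]_e)=2\,\mathbb E([A_j]_e[A_k]_e)-[P_j]_e[P_k]_e$. Since $[A_j]_e[A_k]_e\ge0$, the definition of $\Gamma$ yields

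$$|\mathbb E([E_j]_e[E_k]_e)|\le(\Gamma_{jk}+p)([P_j]_e+[P_k]_e).$$

Also, $\sum_e[P_k]_e\|T_j(B_e)\|^2\le d\operatorname{tr}\Pi'_j=Kd$ for regular $j$ and $k$. Expand the squares in (F2) and use $|ab|\le(a^2+b^2)/2$. This gives

$$\sigma^2\le2Kd\,(V(w)+p),\qquad v\le4p\,(V(w)+p).$$

Now apply (F2) with $y=\log N\le d$. □

#### A.2.3 Proof of Proposition 1

Let $E$ be symmetric with $\|E\|_2\le C\sqrt d$, and put $Q=\mathrm{Top}(P_w+E)$. By optimality, $\langle P_w,\Pi_f-Q\rangle\le\langle E,Q-\Pi_f\rangle$. Since $d$ is large, Lemma 1(a) and (b) give

$$\ell(Q)\le C\Big\{\frac{\|E\Pi_f\|_F^2}{d^2}+\sum_jw_jh_j^2\Big\}. \tag{11}$$

For Eq. (6), take $E=A_w-P_w$. Its row sums of variances are at most $dV(w)\le d$. Thus (F1) bounds $\|E\|_2$, and $\mathbb E\|E\Pi_f\|_F^2\le KdV(w)$. Markov's inequality finishes this case.

For Eq. (7), take $E=E_w$ and apply Lemma 2 with $T_j(B)=B\Pi_f$.

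For Eq. (8), let $w^\circ$ attain the minimum in Eq. (3), and put $H=\sum_jw^\circ_jh_j$. The set $\{j:h_j\le2H\}$ has $w^\circ$-mass at least $1/2$. Conditioning $w^\circ$ on this set gives $w\le2w^\circ$. Since $\Gamma$ is entrywise nonnegative, $V(w)\le4V(w^\circ)$. □

### A.3 Proof of Theorem 1

If $\omega>1/d$, then Eq. (11) with $E=A_f-P_f$ gives $\ell(\widehat\Pi)\le C/d$, which suffices. Assume now that $\omega\le1/d$, and put

$$\varepsilon^2=\mathfrak R+p/d+\omega\le3/d.$$

We show that $\ell(\widehat\Pi)\le C\varepsilon^2$. Fix $w$ as in Eq. (8). There are logarithmically many rounds, so we cannot afford a constant factor in each. We track one functional and show that it grows by summable relative amounts.

**Step 1: A good candidate enters.** Let $k_*$ be the largest integer $k\le k_0$ with $2^kV(w)\le1$. Then $k_*\ge0$ and $2^{-k_*}\le2(V(w)+p)$. If a committee of size $s\le2^{k_*}$ is drawn i.i.d. from $w$, then

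$$\mathbb E\,V(S)\le V(w)+1/s\le2/s. \tag{12}$$

Hence some deterministic committee of size $2^{k_*}$ from the support of $w$ has $V(S)\le4(V(w)+p)$. By Eq. (7), with probability at least $1-C/N$, its estimate $Q_{k_*}\in\mathcal L_{k_*}$ satisfies $\ell(Q_{k_*})\le C\varepsilon^2$.

**Step 2: Some committees have nearly the same objective.** Work on the event (9), which depends only on $M$. For a probability vector $\mu$ on $\operatorname{supp}(w)\cup\{f\}$, define

$$\Phi_\mu(Q)=\langle\widetilde P_\mu,\Pi_f-Q\rangle/d+C_1\varepsilon^2.$$

Since $\Pi_f-Q$ has rank at most $2K$, replacing $\widetilde P_\mu$ by $P_\mu$ changes this by at most $C\sqrt{p\,\ell(Q)/d}$. For a large enough constant $C_1$, Lemma 1(a) therefore gives

$$c\,(\ell(Q)+\varepsilon^2)\le\Phi_\mu(Q)\le C(\ell(Q)+\varepsilon^2) \tag{13}$$

for every such $\mu$ and every rank-$K$ projector $Q$.

For $j\in\operatorname{supp}(w)$ we have $\|\widetilde P_j\|_2\le2d$. Lemma 1(c) and Eq. (9) give $\|(I-\Pi_f)\widetilde P_j\Pi_f\|_F\le Cd\varepsilon$. Fix $M$ and $k\le k_*$, and draw $S$ of size $s=2^k$ i.i.d. from $w$. By (F3) and a variance calculation, $B=\widetilde P_S-\widetilde P_w$ satisfies

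$$\mathbb E\|B\|_2\le Cd\sqrt{q/s},\qquad \mathbb E\|(I-\Pi_f)B\Pi_f\|_F^2\le Cd^2\varepsilon^2/s.$$

By Markov's inequality, some committee $S_k$ meets these two bounds and Eq. (12) within a factor $4$. Choose it as a function of $M$ alone. Then $V(S_k)\le8/s$, and Lemma 1(b) with Eq. (13) gives

$$|\Phi_{S_k}-\Phi_w|\le C\sqrt{q/2^k}\,\min\{\Phi_{S_k},\Phi_w\}. \tag{14}$$

**Step 3: One selection.** Consider either of the following:

- $S=S_k$ and $\mathcal L=\mathcal L_{k+1}$, for some $k_1\le k<k_*$;
- $S=(f)$ and the final list $\mathcal L$.

Let $s$ be the size of $S$, and put $y=\log|\mathcal L|+2\log N$. We claim that, outside an event of probability at most $3/N^2$, the selection $\widehat Q=\operatorname{Sel}(S,\mathcal L)$ satisfies

$$\Phi_S(\widehat Q)\le(1+C\delta)\min_{Q\in\mathcal L}\Phi_S(Q)+Cy/\kappa_s. \tag{15}$$

Let $G$ indicate the dyads unused just before this selection, and let $\varpi$ be the probability that a given dyad is unused. Since $1/p\le N/2$, at most $q$ fresh folds are drawn. Hence $1/8\le\varpi\le1/2$. Define

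$$\Psi(Q)=\langle P_S\circ G,\Pi_f-Q\rangle/(\varpi d)+C_1\varepsilon^2.$$

We first compare $\Psi$ with $\Phi_S$. The lists satisfy

$$|\mathcal L_k|\le2(J+1)^{2^k}\le e^{2^k\xi},\qquad \sum_{i\le k}|\mathcal L_i|\le e^{2^{k+1}\xi}. \tag{16}$$

Every list is contained in $\mathcal C=\bigcup_{k\le k_0}\mathcal F_k$, and $\log|\mathcal C|\le2\xi/p$. Condition on $M$ and on the data in the fitting fold. Then $\mathcal C$ and $S$ are fixed, and the $G_e$ are independent with means $2\varpi\bar M_e$. Thus $\Psi(Q)$ has conditional mean $\Phi_S(Q)$. By Hoeffding's inequality and a union bound, with probability at least $1-2/N^2$,

$$|\Psi(Q)-\Phi_S(Q)|\le C\frac pd\sqrt{\ell(Q)\,\frac\xi p}\le C\delta\sqrt{\ell(Q)\,\omega}\le C\delta\,\Phi_S(Q)\quad\text{for all }Q\in\mathcal C. \tag{17}$$

Next, condition instead on all earlier folds and on the data of all layers in those folds. This fixes $S$, $\mathcal L$ and $G$. By Assumption 1, the unused dyads remain independent and keep their laws. Since $s\le1/p$ and $V(S)\le8/s$,

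$$\mathbb E[A_S]_e^2\le p^2+pV(S)\le9p/s.$$

We have $e^{\psi(z)}\le1+z+z^2/2$ for all real $z$. For $z<0$, this follows from $(1+z+z^2/2)(1-z+z^2/2)=1+z^4/4$. Each unused dyad enters the new fold with probability $\delta$. Multiplying over dyads, we obtain, for $Q,Q'\in\mathcal L$,

$$\frac1{\kappa_s}\log\mathbb E\,e^{\kappa_sZ_S(Q,Q')}\le\frac{\langle P_S\circ G,Q-Q'\rangle}{2d}+\frac94\delta\|Q-Q'\|_F^2.$$

Let $Q^\circ$ minimize $\Psi$ on $\mathcal L$. By Markov's inequality and a union bound, with probability at least $1-1/N^2$, every $Q\in\mathcal L$ satisfies

$$Z_S(Q,Q^\circ)\le-\frac\varpi2\big(\Psi(Q)-\Psi(Q^\circ)\big)+3\delta\|Q-Q^\circ\|_F^2+\frac y{\kappa_s}. \tag{18}$$

The criterion in Eq. (4) is therefore at most $y/\kappa_s$ at $Q^\circ$, and hence also at $\widehat Q$. In particular,

$$Z_S(Q^\circ,\widehat Q)\le3\delta\|\widehat Q-Q^\circ\|_F^2+y/\kappa_s.$$

Add Eq. (18) at $Q=\widehat Q$. Since $Z_S$ is antisymmetric,

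$$\frac\varpi2\big(\Psi(\widehat Q)-\Psi(Q^\circ)\big)\le6\delta\|\widehat Q-Q^\circ\|_F^2+\frac{2y}{\kappa_s}.$$

By Eqs. (13) and (17), $\|\widehat Q-Q^\circ\|_F^2\le C(\Psi(\widehat Q)+\Psi(Q^\circ))$. Because $\delta$ is small, rearranging gives $\Psi(\widehat Q)\le(1+C\delta)\Psi(Q^\circ)+Cy/\kappa_s$. Applying Eq. (17) again proves Eq. (15).

**Step 4: Iteration.** Suppose first that $k_*>k_1$, so that $2^{k_1}\ge q$. For $k_1\le k<k_*$, set $Q_k=\operatorname{Sel}(S_k,\mathcal L_{k+1})\in\mathcal L_k$. In these selections Eq. (16) gives $y\le4s\xi$, so $y/\kappa_s\le4\delta\omega$. Equations (13)–(15) imply

$$\Phi_w(Q_k)\le\big(1+C\sqrt{q/2^k}\big)^2(1+C\delta)\,\Phi_w(Q_{k+1}).$$

There are at most $q=1/\delta$ rounds, and $\sum_{k\ge k_1}\sqrt{q/2^k}\le4$. The product of these factors is therefore bounded by a constant, and $\ell(Q_{k_1})\le C\varepsilon^2$.

If $k_*\le k_1$, then $Q_{k_*}$ already belongs to the final list. In both cases, that list contains a projector with loss at most $C\varepsilon^2$.

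In the final selection, $s=1$ and $y\le6q\xi$, so $y/\kappa_1\le6\omega$. Equations (13) and (15) give $\ell(\widehat\Pi)\le C\varepsilon^2$. The total failure probability is at most $C/N+3q/N^2$. □

### A.4 Proof of Theorem 2

Put $\varepsilon^2=\mathfrak R+p/d+\xi/d^2$, $D_j=X_j-\Pi_f$ and $\operatorname{pen}(\mu)=\sum_j\mu_j\|X_j-X_f\|_F^2$. Fix $w$ as in Eq. (8).

On the event of Lemma 2(a), Lemma 1(d) gives $\gamma d/4\le\|A_f\|_2\le2d$. Hence $t\asymp\xi/d\le1$. For regular $j$, Lemma 1(e) gives

$$\|X_j-\Pi_j-L_j(E_j)\|_F\le C/d,\qquad \|X_j-\Pi_j\|_F\le C/\sqrt d.$$

Apply Lemma 2(b) with $T_j=\gamma dL_j/\sqrt2$. Together with Eq. (8), these bounds show that, with probability at least $1-4/N$,

$$\|D_w\|_F^2+t\operatorname{pen}(w)+t\|D_f\|_F^2\le C\varepsilon^2. \tag{19}$$

We next expand $Y$. The matrix $2A_f\circ\bar M-P_f$ equals $2(A_f-P_f)-E_f$, so its spectral norm is at most $C\sqrt d$. It also equals $2(A_f-P_f)\circ\bar M+(\widetilde P_f-P_f)$. By Lemma 1(e) and Eq. (9),

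$$Y-\Pi_f=\zeta+\beta,\qquad \zeta=L_f\big(2(A_f-P_f)\circ\bar M\big),\qquad \|\beta\|_F^2\le C\Big(\frac pd+\frac1{d^2}\Big).$$

Condition only on $M$ and the data in the fitting fold. Every $D_j$, regular or not, is then fixed, and

$$\langle\zeta,D_j\rangle=\sum_e2\bar M_e[A_f-P_f]_e\,\langle L_f(B_e),D_j\rangle$$

is a sum of independent centered variables. By Eq. (10), its variance is at most $Cp\|D_j\|_F^2/d^2$, and its terms are bounded by $C\sqrt{p/d}\,\|D_j\|_F/d$. Since $\xi\le d$, Bernstein's inequality and a union bound give, with probability at least $1-2/N$,

$$2|\langle\zeta,D_j\rangle|\le C\|D_j\|_F\frac{\sqrt{p\xi}}d\quad\text{for all }j\in\mathcal J.$$

On the intersection of these events,

$$2|\langle\zeta,D_j\rangle|\le\frac t2\|D_j\|_F^2+\frac{Cp\xi}{td^2}\le t\|X_j-X_f\|_F^2+C\varepsilon^2. \tag{20}$$

Comparing $\widehat w$ with $w$ in Eq. (5) yields

$$\|D_{\widehat w}\|_F^2+t\operatorname{pen}(\widehat w)\le\|D_w\|_F^2+t\operatorname{pen}(w)+2\langle\zeta+\beta,D_{\widehat w}-D_w\rangle.$$

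Average Eq. (20) under $\widehat w$ and under $w$, and apply Young's inequality to the terms in $\beta$. The term $t\operatorname{pen}(\widehat w)$ cancels, leaving

$$\tfrac12\|D_{\widehat w}\|_F^2\le2\|D_w\|_F^2+2t\operatorname{pen}(w)+3\|\beta\|_F^2+C\varepsilon^2\le C\varepsilon^2.$$

Finally, $\widetilde\Pi$ is a rank-$K$ projector nearest to $X_{\widehat w}$ in Frobenius norm. Hence $\ell(\widetilde\Pi)\le4\|D_{\widehat w}\|_F^2$. □

### A.5 Proofs of Theorem 3 and Corollary 1

**A family of regular means.** Put $b=2\lfloor d/(4Kp)\rfloor$. Then $b$ is large, $d/(4K)\le pb\le d/(2K)$ and $2Kb\le N$. Take $K$ disjoint bipartite blocks, each with $b$ left and $b$ right nodes. For $W\in[-\frac14,\frac14]^{b\times b}$, let $P(W)$ have left–right probabilities $p(1+W_{uv})/2$ in the first block and $p/2$ in the others. All remaining entries are zero.

The eigenvalues of a bipartite block are its singular values taken with both signs. Since $\|W\|_2\le b/4$, we get $\lambda_K\ge3pb/8$ and $\lambda_{K+1}\le pb/8$. The gap is at least $d/(16K)$, so every $P(W)$ is regular. Write $\Pi(W)=\mathrm{Top}(P(W))$.

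**The term $p/d$.** Draw the entries of $W$ independently and uniformly from $\{\pm\frac14\}$. Given $W$, generate all layers and edges independently. Sources $1,\dots,m$ have mean $P(0)$. The target and all other sources have mean $P(W)$. Call the conditional law $\mathsf P_W$ and the unconditional law $\bar{\mathsf P}$. Both kinds of law belong to $\mathcal P(m,0,0)\subseteq\mathcal P(m,h,\varphi)$:

- Under $\mathsf P_W$, the target projector is $\Pi(W)$, and we take $\mathcal I=\{m+1,\dots,2m\}$.
- Under $\bar{\mathsf P}$, dyads are still independent and every layer has mean $P(0)$. The target projector is $\Pi(0)$. The target and sources $1,\dots,m$ are mutually independent, so we take $\mathcal I=\{1,\dots,m\}$.

We now show that these projectors are separated. Let $g_u=\sum_vW_{uv}$, with average $\bar g$, and put $\tau^2=\sum_u(g_u-\bar g)^2$. The sum $\sum_ug_u^2$ has mean $b^2/16$ and variance $O(b^3)$, while $b\bar g^2$ has mean $b/16$. By the Chebyshev and Markov inequalities, $\tau^2\ge b^2/32$ with probability at least $1/2$.

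Let $z_0$ be the constant unit vector on the first block. It lies in the range of $\Pi(0)$. Vectors of sum zero supported on the left nodes of that block are orthogonal to this range. Projecting $P(W)z_0$ onto them and using Lemma 1(c) gives

$$2d\,\|\Pi(W)-\Pi(0)\|_2\ge\|(I-\Pi(0))P(W)z_0\|\ge\frac{p\tau}{2\sqrt{2b}}. \tag{21}$$

Put $a=p\sqrt b/(64d)$, so that $a^2\ge cp/d$. Then $\|\Pi(W)-\Pi(0)\|_2\ge2a$ with probability at least $1/2$. On that event, no matrix is at distance less than $a$ from both projectors. Since $\bar{\mathsf P}=\mathbb E_W\mathsf P_W$, every estimator $Q$ satisfies

$$\bar{\mathsf P}\big(\|Q-\Pi(0)\|_2\ge a\big)+\mathbb E_W\mathsf P_W\big(\|Q-\Pi(W)\|_2\ge a\big)\ge\frac12.$$

Thus some law in the class gives error at least $a$ with probability at least $1/4$.

**The other terms.** We use two standard facts (Tsybakov, 2009, Chapter 2). By the Varshamov–Gilbert bound, there is a set $\Theta\subset\{\pm1\}^{b/2}$ with $|\Theta|\ge2^{b/16}$ and pairwise Hamming distances at least $b/16$. By Fano's inequality, if laws indexed by $\Theta$ have pairwise Kullback–Leibler divergences at most $D$, then every test has maximal error probability at least $1-(D+\log2)/\log|\Theta|$.

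For $0<\eta\le1/4$, let $W_\theta=\eta\,(\theta,-\theta)\mathbf 1^\top$, with $(\theta,-\theta)$ read as a column. The leading eigenvector of the first block is

$$z_\theta=\frac1{\sqrt{2b}}\Big(\frac{\mathbf 1+\eta(\theta,-\theta)}{\sqrt{1+\eta^2}},\ \mathbf 1\Big),\qquad\text{so}\qquad \|z_\theta-z_{\theta'}\|^2=\frac{4\eta^2\operatorname{Ham}(\theta,\theta')}{b(1+\eta^2)}.$$

These vectors have positive inner products, so the distance between their projectors lies between $\|z_\theta-z_{\theta'}\|/\sqrt2$ and $\|z_\theta-z_{\theta'}\|$. For distinct $\theta,\theta'\in\Theta$, this gives

$$\eta/3\le\|\Pi(W_\theta)-\Pi(W_{\theta'})\|_2\le2\eta.$$

The divergence between Bernoulli laws with means $\alpha$ and $\alpha'$ is at most $(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$. One graph with independent edges and mean $P(W_\theta)$ therefore contributes divergence at most $8b^2p\eta^2\le4bd\eta^2$. Suppose that an experiment has divergence at most $4\nu bd\eta^2$ for some $\nu\ge1$, and that $\eta^2\le1/(400\nu d)$. Fano's inequality then forces estimation error at least $\eta/6$ with probability at least $1/2$. We apply this three times.

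1. Let all layers be independent. Give the target and $m$ sources the mean $P(W_\theta)$, and the others $P(0)$. Here $\nu=m+1$, which gives squared error $c/(md)$.
2. For $h>0$, let all layers be independent. Fix all source means at $P(W_{\theta_0})$ for one $\theta_0\in\Theta$, and vary only the target. Here $\nu=1$, and $\eta\le h/2$ keeps the laws in the class. This gives $c\min\{h^2,1/d\}$.
3. For $\varphi\ge p$, draw one latent graph with independent edges and mean $P(W_\theta)/\varphi$. Each layer retains each latent edge independently with probability $\varphi$. Every layer has mean $P(W_\theta)$, and $\Gamma_{jk}\le\varphi$ for $j\ne k$. By data processing, the divergence is at most that of the latent graph, which is at most $8b^2p\eta^2/\varphi$. So $\nu=1/\varphi$, which gives $c\varphi/d$.

For $\varphi<p$, the term $\varphi/d$ is dominated by $p/d$. The largest of the bounds obtained is at least $c\,r^\star$, which proves Theorem 3. □

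**Proof of Corollary 1.** Uniform weights on $\mathcal I$ give $\mathfrak R\le(1/m+\varphi)/d+h^2$, and $\mathfrak R\le1/d$ always holds. Hence $\mathfrak R+p/d\le r^\star$. Under the respective conditions, the remaining terms in Theorems 1 and 2 are at most $p/d$. In general, $\xi\le d$ bounds the remaining term in Theorem 1 by $(p/d)\log^3N$. Theorem 3 gives the lower bound. □

**The claim in Remark 1.** Repeat the argument for the term $p/d$ with $W_{uv}=\theta_u/4$, where the $\theta_u$ are independent random signs. The law $\bar{\mathsf P}$ now meets every requirement of $\mathcal P(m,0,0)$ except that dyads at a common left node are dependent. With probability at least $1/2$ we have $\tau^2\ge b^3/32$. Equation (21) then separates $\Pi(W)$ and $\Pi(0)$ by at least $1/(128K)$. The same mixture argument gives a constant lower bound for every $m\le J/2$. □
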